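# An exact step length threshold for nonconvex primal-dual splitting with polyhedral terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unmodified primal-dual proximal splitting with constant step lengths for $\min_x E(x)+F(x)+G(Ax)$ in finite dimensions. Here $E$ is $\rho$-weakly convex with a Lipschitz gradient, $F$ and $G$ are convex and polyhedral, and the objective is proper and bounded below. Let $s$ be the least non-zero singular value of $A$ between the faces of $F$ and $G$. If the dual step length satisfies $\sigma s^2>\rho$ and the primal step length is small enough, the optimality residuals are square-summable from every initial point. The iterates converge if, in addition, the objective is coercive and $E$ is analytic or semialgebraic. No growth condition, surjectivity, or strict complementarity is needed. If $\sigma s^2\le\rho$, convergence fails for a suitable $E$ and a translate of $G$. For larger $\sigma$, the convergence theory extends to the whole range $\tau\sigma\|A\|^2\le1$, to piecewise linear-quadratic $F$ and $G$, and to the two-block method for nonlinear inverse problems with smooth data terms.

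## 1 Introduction

Many problems in imaging and optimisation combine a smooth nonconvex term with nonsmooth convex ones:

$$\min_{x\in X}\ \Phi(x):=E(x)+R(x),\qquad R(x):=F(x)+G(Ax).\tag{P}$$

Here $E\in C^1(X)$, the functions $F$ and $G$ are convex, proper, and lower semicontinuous, and $A:X\to Y$ is linear and non-zero. Dualising $G$ produces a saddle-point problem with the coupling $K(x,y)=E(x)+\langle Ax,y\rangle$. Its optimality conditions are

$$0\in H(x,y):=\begin{pmatrix}\nabla E(x)+\partial F(x)+A^*y\\ \partial G^*(y)-Ax\end{pmatrix}.$$

For this $K$, the *primal-dual proximal splitting* (PDPS) of [1] is the method of Chambolle and Pock [2] with the forward step of Condat and Vũ [3, 4]:

$$\begin{aligned}x^{k+1}&:=\operatorname{prox}_{\tau F}\bigl(x^k-\tau[\nabla E(x^k)+A^*y^k]\bigr),\\ y^{k+1}&:=\operatorname{prox}_{\sigma G^*}\bigl(y^k+\sigma A(2x^{k+1}-x^k)\bigr).\end{aligned}\tag{1}$$

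For nonconvex problems, the theory of Valkonen [1] assumes second-order growth around a solution, and that the iterates stay where this growth holds. Both are hard to check before the problem has been solved. We ask whether a choice of constant step lengths alone can guarantee convergence. For polyhedral $F$ and $G$ it can, and we determine exactly how long the dual step has to be.

> **Notation and conventions.** The spaces $X$ and $Y$ are finite-dimensional and Euclidean. We write $u=(x,y)$ and $u^k=(x^k,y^k)$. Initial points are arbitrary elements of $\operatorname{dom}F\times Y$. A function is *polyhedral* if it is proper and its epigraph is a convex polyhedron. It is *coercive* if its sublevel sets are bounded. For a convex set $\mathcal C$ we put $\operatorname{par}\mathcal C:=\operatorname{span}(\mathcal C-\mathcal C)$. The orthogonal projection onto a subspace $V$ is $P_V$. A point $x$ is *critical* if $0\in\partial\Phi(x)=\nabla E(x)+\partial R(x)$.

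### 1.1 Sample problems

The following problems have polyhedral $F$ and $G$.

- *Nonlinear inverse problems.* The data term is $E(x)=\frac12\|T(x)-z\|^2$ for a smooth forward operator $T$, and $F$ imposes bounds on $x$. The regulariser $G\circ A$ is anisotropic total variation or another $\ell^1$ penalty.
- *Linearly constrained nonconvex programs.* Here $F$ is the indicator function of a polyhedron and $G=\delta_{\{c\}}$. This includes every nonconvex quadratic program.

Such problems are often degenerate. The discrete gradient of an image is not surjective, and its dual variable is usually not unique on flat regions.

### 1.2 Main result

For polyhedral $F$ and $G$, there are finitely many subspaces

$$V=\operatorname{par}\partial F^*(q),\qquad W=(\operatorname{par}\partial G^*(y))^\perp\qquad(q\in\operatorname{dom}F^*,\ y\in\operatorname{dom}G^*).\tag{2}$$

They contain the directions in which $x$ and $y$ are free to move on a given pair of faces. We assume that the operators $P_WAP_V$ do not all vanish, and set

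$$s:=\text{the least non-zero singular value of any of the operators }P_WAP_V.\tag{3}$$

Then $0<s\le\|A\|$. The number $s$ does not change if $G$ is replaced by a translate $G(\,\cdot+z_0)$.

Given $0<\rho\le L$, we call (P) *admissible* if $\nabla E$ is $L$-Lipschitz on $\operatorname{dom}F$, the function $E+\frac\rho2\|\cdot\|^2$ is convex there, and $\Phi$ is proper and bounded below.

**Theorem 1.** *Let $F$ and $G$ be polyhedral.*

*(i) If $\sigma s^2>\rho$, there is $\tau_0>0$, depending only on $\sigma,s,\rho,L$, and $\|A\|$, with the following property. For $0<\tau\le\tau_0$, every admissible problem, and every initial point, the iterates of (1) satisfy*
$$\sum_{k\ge1}\Bigl(\|u^k-u^{k-1}\|^2+\operatorname{dist}(0,H(u^k))^2\Bigr)<\infty,$$
*and all cluster points of $\{x^k\}$ are critical. If also $\Phi$ is coercive and $E$ is real-analytic or semialgebraic, then $u^k$ converges to a zero of $H$. In this case, the convergence is R-linear for quadratic $E$.*

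*(ii) If $\sigma s^2\ge300L$, the same conclusions hold for every $\tau>0$ with $\tau\sigma\|A\|^2\le1$.*

*(iii) If $\sigma s^2\le\rho$, then a translate of $G$ and a semialgebraic $E$ form an admissible coercive problem on which the method fails. Namely, for every $\tau>0$ with $\tau\sigma\|A\|^2\le1$, some initial point produces bounded iterates for which $\{x^k\}$ does not converge and $\inf_k\|u^k-u^{k-1}\|>0$.*

The closest earlier results are those of Zhang and Luo [5, 6] for linear constraints. To suppress oscillations, they modify the linearised augmented Lagrangian method by a proximal term centred at a slowly moving average of the iterates. Theorem 1 shows that above an exact value of the penalty parameter, the original method needs no such modification. Other global results for fixed parameters that we know of use smoothness or surjectivity of one block, or a global substitute for convexity. We return to them in Section 6.2.

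### 1.3 Outline

The proof has three ingredients:

1. A **stability** property of the convex part $R$. It supplies a feasible *shadow point* near each iterate (Section 2).
2. The **three-point identity** of the algorithm's metric, applied to two consecutive steps. Together with the shadow points, it gives a descent inequality that refers to no solution (Section 4).
3. An **averaged monotonicity** inequality for subdifferentials, which gives the exact threshold (Section 5).

Section 3 formulates the method generally enough to cover the two-block PDPS of [1] for nonlinear forward operators, as well as the ADMM. Section 6 discusses limitations and related work.

## 2 Stability of the convex part

An iterate of the PDPS satisfies the subdifferential relations for $F$ and $G$ only up to an error $h$ in the argument of $G$. We need to remove this error by moving $x$ alone.

**Definition 1.** The triple $(F,G,A)$ is *$\theta$-stable* if, whenever $q\in\partial F(x)$ and $y\in\partial G(Ax+h)$, there is $\tilde x$ with
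$$q+A^*y\in\partial R(\tilde x)\qquad\text{and}\qquad\|x-\tilde x\|\le\theta\|h\|.$$

**Example 1.** If $F=0$ and $A$ is surjective, we may take $\tilde x=x+A^\dagger h$. Thus stability holds with $\theta=\|A^\dagger\|$ for every convex $G$.

The next lemma is a form of the Lipschitz dependence of linear programs on their right-hand sides [7, 8, 9]. We include a proof because we need this particular constant.

A polyhedral function $f$ agrees near $q\in\operatorname{dom}f$ with its first-order expansion, which is given by the support function of $\partial f(q)$. Hence

$$\partial f(q+\xi)=\operatorname*{arg\,max}_{x\in\partial f(q)}\langle\xi,x\rangle\quad\text{for all small }\xi.\tag{4}$$

In particular, $\partial f(q+\xi)=\partial f(q)$ for small $\xi\perp\operatorname{par}\partial f(q)$.

**Lemma 1.** *If $F$ and $G$ are polyhedral and $R$ is proper, then $(F,G,A)$ is $s^{-1}$-stable.*

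*Proof.* Take $x,q,y,h$ as in Definition 1 and put $p=q+A^*y$. For $t\in[0,1]$, let $S_t$ be the solution set of
$$\min_{x'}\ F(x')+G(Ax'+th)-\langle p,x'\rangle.$$
Then $x\in S_1$, and we seek $\tilde x\in S_0$. These problems are feasible at $t=0,1$, hence for all $t$. They are bounded below by the Fenchel–Young inequality for $(q,y)$.

For any decomposition $p=q'+A^*y'$, put $\mathcal C=\partial F^*(q')$ and $\mathcal D=\partial G^*(y')$. The equality case of the Fenchel–Young inequality shows that
$$S_t=\{x'\in\mathcal C: Ax'+th\in\mathcal D\}$$
whenever the set on the right is non-empty. By linear programming duality, each $t$ has a decomposition for which it is non-empty. There are finitely many pairs $(\mathcal C,\mathcal D)$, and each serves a closed interval of values of $t$. We can therefore split $[0,1]$ into finitely many intervals $[t'',t']$, each served by one pair.

It suffices to show that for $x'\in S_{t'}$ and its projection $x''$ onto $S_{t''}$, the vector $g=x'-x''$ satisfies $s\|g\|\le(t'-t'')\|h\|$. Put $z''=Ax''+t''h$. The normal cone formula for polyhedra gives
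$$g=\xi+A^*\zeta,\qquad\xi\in N_{\mathcal C}(x''),\quad\zeta\in N_{\mathcal D}(z'').$$
Choose such a representation with $\|\zeta\|$ minimal. Since $x'\in\mathcal C$ and $Ax'+t'h\in\mathcal D$,
$$\|g\|^2\le\langle\zeta,Ag\rangle\le(t'-t'')\|\zeta\|\|h\|.$$

Let $\mathcal C_\xi$ and $\mathcal D_\zeta$ be the faces exposed by $\xi$ and $\zeta$. Put $V=\operatorname{par}\mathcal C_\xi$ and $W=(\operatorname{par}\mathcal D_\zeta)^\perp$. By (4), these subspaces have the form (2). Moreover, $\xi\in V^\perp$ and $\zeta\in W$.

Suppose $\zeta'\in W$ is small and $P_VA^*\zeta'=0$. Applying (4) to the support functions of $\mathcal C$ and $\mathcal D$ shows that $(\xi-A^*\zeta',\zeta+\zeta')$ is another representation of $g$. By minimality, $\zeta$ is orthogonal to the kernel of $P_VA^*P_W$. Therefore
$$s\|\zeta\|\le\|P_VA^*\zeta\|=\|P_Vg\|\le\|g\|,$$
and the claim follows. ∎

A convex function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. The graph of its subdifferential is then a finite union of polyhedra. The sum and chain rules hold for such functions without qualification conditions [10, Chapters 10 and 12].

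**Lemma 2.** *If $F$ and $G$ are convex PLQ functions and $R$ is proper, then $(F+\frac12\|\cdot\|^2,G,A)$ is $\theta$-stable for some $\theta$.*

*Proof.* For $p\in X$ and $h\in\operatorname{dom}G-A\operatorname{dom}F$, the function $F(x)+\frac12\|x\|^2+G(Ax+h)-\langle p,x\rangle$ has a unique minimiser $x(p,h)$. By its optimality conditions, the graph of this solution map is a finite union of polyhedra. The map is thus piecewise affine on a convex domain, and hence $\theta$-Lipschitz for some $\theta$. Take $\tilde x=x(p,0)$. ∎

## 3 Primal-dual proximal splitting

### 3.1 Algorithm formulation

We replace the gradient in (1) by an *input* $v^{k+1}\in X$.

> **PDPS with inputs.** For $k=0,1,\ldots$,
> $$\begin{aligned}x^{k+1}&=\operatorname{prox}_{\tau F}\bigl(x^k-\tau[v^{k+1}+A^*y^k]\bigr),\\ y^{k+1}&=\operatorname{prox}_{\sigma G^*}\bigl(y^k+\sigma A(2x^{k+1}-x^k)\bigr).\end{aligned}\tag{5}$$

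The input may depend on $x^{k+1}$. It has to follow the gradient in the following sense, which resembles the tracking estimates of [11].

**Assumption 1.** The gradient $\nabla E$ is $L$-Lipschitz on $\operatorname{dom}F$. For some $\omega\in[0,1)$ and $\mu_0\ge0$, and all $k\ge1$,
$$\|v^k-\nabla E(x^k)\|\le L\sqrt\tau\,\mu_k,\qquad\text{where}\quad\mu_k:=\omega\mu_{k-1}+(1-\omega)\frac{\|x^k-x^{k-1}\|}{\sqrt\tau}.$$

**Example 2.** If $\nabla E$ is $L$-Lipschitz on $\operatorname{dom}F$, the method (1) satisfies Assumption 1 with $\omega=0$. For $G=\delta_{\{c\}}$, the substitution $\lambda^k=y^k-\sigma(Ax^k-c)$ turns it into the linearised augmented Lagrangian method
$$\begin{aligned}x^{k+1}&=\operatorname{prox}_{\tau F}\bigl(x^k-\tau[\nabla E(x^k)+A^*\lambda^k+\sigma A^*(Ax^k-c)]\bigr),\\ \lambda^{k+1}&=\lambda^k+\sigma(Ax^{k+1}-c).\end{aligned}$$

**Example 3.** The implicit choice $v^k=\nabla E(x^k)$ also has $\omega=0$. For $\tau L<1$, it is the Chambolle–Pock method with the proximal map of $E+F$.

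If $A^*A=I$ and $\tau\sigma=1$, this is the ADMM for minimising $(E+F)(x)+G(z)$ subject to $Ax=z$. The order of updates is $z,x,\lambda$, with $\lambda^k=y^{k-1}+\sigma A(x^k-x^{k-1})$. Any injective $A$ satisfies $A^*A=I$ when $X$ is given the norm $\|Ax\|$. The constants $L$ and $s$ are then computed in that norm.

### 3.2 Nonlinear forward operators

Let $E=\Psi\circ T$, where $T$ is $C^1$ and $\Psi$ is convex with a $\gamma^{-1}$-Lipschitz gradient. The block-adapted method of [1, Section 3.3] also dualises $\Psi$.

> **Two-block PDPS.** Given $\sigma_1>0$ and $w^0$, run (5) with
> $$v^{k+1}=T'(x^k)^*w^k,\qquad w^{k+1}=\operatorname{prox}_{\sigma_1\Psi^*}\bigl(w^k+\sigma_1[2T(x^{k+1})-T(x^k)]\bigr).\tag{6}$$

**Lemma 3.** *Suppose that $\|T'\|\le L_T$ and $\nabla E$ is $L_E$-Lipschitz on $\operatorname{dom}F$, with $L_T>0$. Then, for every $w^0$, the inputs (6) satisfy Assumption 1 with*
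$$\omega=\frac1{1+\sigma_1\gamma},\qquad L=\frac1{1-\omega}\max\Bigl\{L_E,\frac{L_T^2}{\gamma\omega}\Bigr\}.$$

The hypotheses hold, for example, when $T$ is $C^2$ and $\operatorname{dom}F$ is compact.

*Proof.* The point $\hat w^k=\nabla\Psi(T(x^k))$ satisfies $\hat w^k=\operatorname{prox}_{\sigma_1\Psi^*}(\hat w^k+\sigma_1T(x^k))$. This proximal map is $\omega$-Lipschitz, because $\Psi^*$ is $\gamma$-strongly convex. Hence $t_k=\|w^k-\hat w^k\|$ obeys
$$t_k\le\omega t_{k-1}+\omega(\gamma^{-1}+\sigma_1)L_T\|x^k-x^{k-1}\|=\omega t_{k-1}+\gamma^{-1}L_T\|x^k-x^{k-1}\|.$$
For large enough $\mu_0$, induction gives $t_k\le L_T\sqrt\tau\mu_k/(\gamma(1-\omega))$. Finally,
$$\|v^k-\nabla E(x^k)\|\le L_E\|x^k-x^{k-1}\|+L_Tt_{k-1}\le L\sqrt\tau\mu_k.\qquad∎$$

## 4 Convergence theory

> **Standing assumption.** In this section and in Section 5.2, $\tau\sigma\|A\|^2\le1$, and $(F,G,A)$ is $\theta$-stable with $\theta\|A\|\ge1$. Thus $\kappa:=\theta/\sqrt{\tau\sigma}\ge1$.

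The value $\theta=s^{-1}$ of Lemma 1 satisfies $\theta\|A\|\ge1$. In other cases we may increase $\theta$.

### 4.1 A fundamental estimate

Following [12], we use the positive semidefinite operator
$$M:=\begin{pmatrix}\tau^{-1}I&-A^*\\-A&\sigma^{-1}I\end{pmatrix}.$$
The function $\frac12\|u-u'\|_M^2$ is the Bregman divergence $B^0$ of [1] for the bilinear part of $K$. For $k\ge1$, define the steps and residuals
$$d^k=(a^k,b^k):=u^k-u^{k-1},\qquad\delta_k:=\|d^k\|_M,\qquad(r^k,h^k):=-Md^k.$$
Thus $r^k=A^*b^k-a^k/\tau$ and $h^k=Aa^k-b^k/\sigma$. Completing the square gives

$$\delta_k^2=\tau^{-1}\|a^k\|^2-\sigma\|Aa^k\|^2+\sigma\|h^k\|^2=\sigma^{-1}\|b^k\|^2-\tau\|A^*b^k\|^2+\tau\|r^k\|^2.\tag{7}$$

In particular, $\sqrt\sigma\|h^k\|\le\delta_k$ and $\sqrt\tau\|r^k\|\le\delta_k$. By linearity, the same relations hold for differences of steps.

The iteration (5) says that

$$q^k:=p^k-A^*y^k\in\partial F(x^k),\qquad z^k:=Ax^k+h^k\in\partial G^*(y^k),\qquad\text{where }p^k:=r^k-v^k.\tag{8}$$

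Stability provides *shadow points* $\tilde x^k$ with

$$p^k\in\partial R(\tilde x^k),\qquad e^k:=x^k-\tilde x^k,\qquad\|e^k\|\le\theta\|h^k\|\le\kappa\sqrt\tau\,\delta_k.\tag{9}$$

We also introduce the finite numbers
$$\begin{aligned}\Lambda_k&:=\langle p^k,x^k\rangle-R^*(p^k)=R(\tilde x^k)+\langle p^k,e^k\rangle,\\ \Gamma_k&:=F^*(q^k)+G^*(y^k)-R^*(p^k)\ge0.\end{aligned}$$
The first replaces $R(x^k)$, which may be infinite. The second measures how far the decomposition $p^k=q^k+A^*y^k$ is from optimal. A dual gap controlled by an error bound also appears in the potential function of [5, 6].

We have $x^k\in\partial F^*(q^k)$, $z^k\in\partial G^*(y^k)$, and $\tilde x^j\in\partial R^*(p^j)$. The corresponding subgradient inequalities give, for all $j,k\ge1$,

$$\Gamma_k-\Gamma_j\le\langle x^k-\tilde x^j,p^k-p^j\rangle+\langle h^k,y^k-y^j\rangle,\tag{10}$$

$$\Lambda_{k+1}-\Lambda_k\le\langle p^{k+1},a^{k+1}\rangle+\langle e^k,p^{k+1}-p^k\rangle.\tag{11}$$

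The next estimate involves only the convex part of the problem.

**Theorem 2.** *Let (5) hold with arbitrary inputs. Put $\nu_k:=\sqrt\tau\|v^{k+1}-v^k\|$ and $\mathcal S_k:=\Lambda_k+\Gamma_k+(9\kappa^2+1)\delta_k^2$. Then, for $k\ge1$,*

$$\|a^{k+1}\|\le\sqrt\tau(\delta_k+\nu_k),\tag{12}$$

$$\delta_{k+1}^2-\delta_k^2+\|d^{k+1}-d^k\|_M^2\le-2\langle a^{k+1},v^{k+1}-v^k\rangle,\tag{13}$$

$$\mathcal S_{k+1}-\mathcal S_k+\langle v^{k+1},a^{k+1}\rangle+\tfrac34\delta_k^2\le22\kappa^2\nu_k(\delta_k+\nu_k).\tag{14}$$

*Proof.* The arguments of $\operatorname{prox}_{\tau F}$ that produce $x^{k+1}$ and $x^k$ differ by $-\tau(r^k+v^{k+1}-v^k)$. Nonexpansiveness gives (12).

By (8) and the monotonicity of the subdifferentials,
$$\begin{aligned}0&\le\langle a^{k+1},q^{k+1}-q^k\rangle+\langle b^{k+1},z^{k+1}-z^k\rangle\\&=-\langle d^{k+1},M(d^{k+1}-d^k)\rangle-\langle a^{k+1},v^{k+1}-v^k\rangle.\end{aligned}$$
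The three-point identity for $\|\cdot\|_M^2$ turns this into (13).

Write $\eta=\|d^{k+1}-d^k\|_M$. Then $\sqrt\tau\|p^{k+1}-p^k\|\le\eta+\nu_k$. Add (11) to (10) for the indices $k+1$ and $k$. Since $\langle r^{k+1},a^{k+1}\rangle+\langle h^{k+1},b^{k+1}\rangle=-\delta_{k+1}^2$, we obtain from (9) and (12) that
$$\begin{aligned}&\Lambda_{k+1}+\Gamma_{k+1}-\Lambda_k-\Gamma_k+\langle v^{k+1},a^{k+1}\rangle+\delta_{k+1}^2\\&\qquad\le\langle a^{k+1}+2e^k,p^{k+1}-p^k\rangle\\&\qquad\le3\kappa(\delta_k+\nu_k)(\eta+\nu_k)\\&\qquad\le9\kappa^2\eta^2+\tfrac14\delta_k^2+(3\kappa+\tfrac12)\nu_k(\delta_k+\nu_k).\end{aligned}$$
By (12) and (13), $\eta^2\le\delta_k^2-\delta_{k+1}^2+2\nu_k(\delta_k+\nu_k)$. Inserting this and using $\kappa\ge1$ proves (14). ∎

### 4.2 Descent with explicit step lengths

Under Assumption 1, put $\epsilon_k^2:=\delta_k^2+\mu_k^2$. Our aim is the *descent inequality*

$$\Phi(\tilde x^N)+\Gamma_N+c\sum_{k=n}^N\epsilon_k^2\le\Phi(\tilde x^n)+\Gamma_n+C\epsilon_n^2\qquad(1\le n\le N),\tag{D}$$

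with $c,C>0$ independent of $n$ and $N$. By (7), (8), and Assumption 1,

$$\sqrt\tau\,\|p^k+\nabla E(x^k)\|\le\delta_k+\tau L\mu_k.\tag{15}$$

Expanding $E(\tilde x^k)$ around $x^k$ and using (9) therefore gives

$$|E(x^k)+\Lambda_k-\Phi(\tilde x^k)|\le\kappa\delta_k(\delta_k+\tau L\mu_k)+\tfrac12\kappa^2\tau L\delta_k^2.\tag{16}$$

**Theorem 3.** *If Assumption 1 holds and $\sigma\ge300L\theta^2$, then (D) holds with $c=1/8$ and $C=\max\{12\kappa^2,(1-\omega)^{-1}\}$.*

*Proof.* We have $\tau L\le\kappa^2\tau L\le1/300$. Fix $k\ge1$, and put $\alpha=\|a^{k+1}\|/\sqrt\tau$ and $t=\max\{\alpha,\mu_k\}$. Since $\mu_{k+1}\le t$, Assumption 1 gives
$$\kappa^2\nu_k\le\kappa^2\tau L(\alpha+\mu_{k+1}+\mu_k)\le t/100.$$
By (12), $t\le\epsilon_k+\nu_k$. Consequently
$$t\le\tfrac{100}{99}\epsilon_k,\qquad\kappa^2\nu_k\le\tfrac1{99}\epsilon_k,\qquad\delta_k+\nu_k\le\tfrac{100}{99}\epsilon_k.$$
The right-hand side of (14) is thus at most $0.23\epsilon_k^2$. Moreover,
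$$E(x^{k+1})-E(x^k)-\langle v^{k+1},a^{k+1}\rangle\le\tau L(\alpha\mu_{k+1}+\tfrac12\alpha^2)\le0.01\epsilon_k^2.$$
The convexity of the square and (12) give
$$\frac{3(\mu_{k+1}^2-\mu_k^2)}{8(1-\omega)}\le\tfrac38(\alpha^2-\mu_k^2)\le\tfrac38(\delta_k^2-\mu_k^2)+0.01\epsilon_k^2.$$

Adding these two estimates to (14), we find that
$$\mathcal V_k:=E(x^k)+\mathcal S_k+\frac{3\mu_k^2}{8(1-\omega)}\qquad\text{satisfies}\qquad\mathcal V_{k+1}+\tfrac18\epsilon_k^2\le\mathcal V_k.$$
The right-hand side of (16) is at most $2\kappa^2\delta_k^2+\mu_k^2/4$. Hence
$$\tfrac18\epsilon_k^2\le\mathcal V_k-\Phi(\tilde x^k)-\Gamma_k\le C\epsilon_k^2.$$
Summing the decrease of $\mathcal V_k$ over $k=n,\ldots,N-1$ yields (D). ∎

### 4.3 Convergence of iterates

We use the nonsmooth Łojasiewicz inequality [13, Theorem 3.1]. It applies to a subanalytic function $\Phi$ that has a closed domain and is continuous on it. Near each critical point $\hat x$, there are then $C>0$ and $\vartheta\in[\frac12,1)$ such that

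$$(\Phi(x)-\Phi(\hat x))_+^{\vartheta}\le C\operatorname{dist}(0,\partial\Phi(x)).\tag{17}$$

One may take $\vartheta=\frac12$ if $\Phi$ is, in addition, a minimum of finitely many functions that are each quadratic plus polyhedral [14, Section 5]. The passage from (17) to finite length follows the usual pattern [15].

**Theorem 4.** *Suppose Assumption 1 and (D) hold, and $\Phi$ is bounded below.*

*(i) The sequences $\|u^k-u^{k-1}\|$ and $\operatorname{dist}(0,H(u^k))$ are square-summable. In particular, $\min_{k\le N}\operatorname{dist}(0,H(u^k))=o(N^{-1/2})$. Every cluster point of $\{x^k\}$ is critical.*

*(ii) Suppose also that $F$ and $G$ are PLQ, $\Phi$ is coercive, and $E$ is real-analytic or semialgebraic. Then $\sum_k\|u^k-u^{k-1}\|<\infty$, and $u^k$ converges to a zero of $H$. If $E$ is quadratic, the convergence is R-linear.*

*Proof.* Below, $C$ denotes constants independent of the iteration number.

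(i) Taking $n=1$ in (D) gives $\sum_k\epsilon_k^2<\infty$. We have $\|a^k\|\le\sqrt\tau\mu_k/(1-\omega)$ and $b^k=\sigma(Aa^k-h^k)$. Also $(p^k+\nabla E(x^k),h^k)\in H(u^k)$. With (9) and (15), this gives

$$\|d^k\|+\|e^k\|+\operatorname{dist}(0,H(u^k))+\operatorname{dist}(0,\partial\Phi(\tilde x^k))\le C\epsilon_k.\tag{18}$$

The claims follow, since $\partial\Phi$ has a closed graph.

(ii) We first show that $\Gamma_k\le C\epsilon_k^2$ for large $k$. The set
$$\{(x,q,y,h):q\in\partial F(x),\ y\in\partial G(Ax+h)\}$$
is a finite union of polyhedra, whose projections onto the variable $h$ are closed. Since $h^k\to0$, for large $k$ any of these polyhedra that contains $(x^k,q^k,y^k,h^k)$ meets $\{h=0\}$. By Hoffman's bound [7], it contains a point $(x',q',y',0)$ within distance $C\|h^k\|$.

For $p'=q'+A^*y'$ we have $p'\in\partial R(x')$ and $F^*(q')+G^*(y')=R^*(p')$. The argument for (10) therefore gives
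$$\Gamma_k\le\langle x^k-x',p^k-p'\rangle+\langle h^k,y^k-y'\rangle\le C\|h^k\|^2.$$

Now (D) implies $\limsup_N\Phi(\tilde x^N)\le\liminf_n\Phi(\tilde x^n)$, so these values have a limit $\Phi_\infty$. For large $n$, the tails $\Sigma_n:=\sum_{k\ge n}\epsilon_k^2$ satisfy
$$c\Sigma_n\le\Phi(\tilde x^n)-\Phi_\infty+C\epsilon_n^2.$$

The function $\Phi$ is subanalytic and continuous on its closed domain. By coercivity, the shadow points are bounded. Their cluster points form a compact set of critical points with value $\Phi_\infty$. We cover this set by finitely many neighbourhoods on which (17) holds. Then (18) gives $\Sigma_n^\vartheta\le C\epsilon_n$ for one $\vartheta\in[\frac12,1)$ and all large $n$.

If some $\Sigma_n$ vanishes, the iterates are eventually constant. Otherwise, by concavity,
$$\epsilon_n=\frac{\Sigma_n-\Sigma_{n+1}}{\epsilon_n}\le C\frac{\Sigma_n-\Sigma_{n+1}}{\Sigma_n^\vartheta}\le\frac C{1-\vartheta}\bigl(\Sigma_n^{1-\vartheta}-\Sigma_{n+1}^{1-\vartheta}\bigr).$$
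Hence $\sum_n\epsilon_n<\infty$. By (18), the sequence $u^k$ has finite length. Its limit is a zero of $H$, because $H$ has a closed graph.

For quadratic $E$ we have $\vartheta=\frac12$. Then $\Sigma_n\le C(\Sigma_n-\Sigma_{n+1})$, which gives the linear rate. ∎

Boundedness of the dual iterates is a conclusion of part (ii). It holds even when the set of multipliers is unbounded.

**Corollary 1.** *Let $F$ and $G$ be convex PLQ functions. There is $\sigma_0$, depending only on $F,G,A$, and $L$, with the following property. If Assumption 1 holds, $\Phi$ is proper and bounded below, and*
$$\sigma\ge\sigma_0,\qquad\tau\sigma\|A\|^2\le1,$$
*then the conclusions of Theorem 4(i) hold. So do those of Theorem 4(ii), under its additional hypotheses. For polyhedral $F$ and $G$, one may take $\sigma_0=300L/s^2$.*

*Proof.* In the polyhedral case, combine Lemma 1 with Theorems 3 and 4.

In general, replace $F$, $E$, and $v^k$ by $F+\frac12\|\cdot\|^2$, $E-\frac12\|\cdot\|^2$, and $v^k-x^k$. The iterates, $\Phi$, and $H$ are unchanged, and Assumption 1 holds with $L+1$. Take $\theta\ge\|A\|^{-1}$ from Lemma 2 and $\sigma_0=300(L+1)\theta^2$. ∎

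By Lemma 3, the corollary gives global convergence of the two-block PDPS (6), without the growth and neighbourhood assumptions of [1]. It also covers the ADMM of Example 3 when both blocks are nonsmooth.

## 5 The exact threshold

The proof of Theorem 2 uses $\|d^{k+1}-d^k\|_M^2$ only to bound the change of the primal residual. In a slow rotation, half of this quantity lies in the dual variable and is lost. We recover it by averaging the subgradients. The averaging takes place in the proof only.

### 5.1 Averaged monotonicity

For a finite sequence $g=(g^k)_{k=1}^N$, write
$$|g|_2^2:=\sum_{k=1}^N\|g^k\|^2,\qquad|g|_\infty:=\max_k\|g^k\|,\qquad\Delta g^1:=0,\qquad\Delta g^k:=g^k-g^{k-1}\quad(k\ge2).$$
Define its *average* by $\bar g^1:=g^1$ and $\bar g^k:=\frac23g^k+\frac13\bar g^{k-1}$. Then $\Delta\bar g^k=\frac23\Delta g^k+\frac13\Delta\bar g^{k-1}$ for $k\ge2$, and

$$g=\bar g+\tfrac12\Delta\bar g,\qquad|\Delta\bar g|_2\le|\Delta g|_2.\tag{19}$$

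Since $\Delta g^k-\Delta\bar g^k=\frac12(\Delta\bar g^k-\Delta\bar g^{k-1})$, summation by parts gives, for any sequence $f$,

$$\Bigl|\sum_{k=2}^N\langle f^k,\Delta g^k-\Delta\bar g^k\rangle\Bigr|\le\tfrac12\bigl(|f|_\infty+|\Delta f|_2\bigr)|\Delta g|_2.\tag{20}$$

The following inequality is of the Zames–Falb type known from control theory [16, 17].

**Lemma 4.** *Let $\varphi$ be convex, proper, and lower semicontinuous, and let $g^k\in\partial\varphi(w^k)$ for $k=1,\ldots,N$. Then $\sum_{k=2}^N\langle\Delta w^k,\Delta\bar g^k\rangle\ge0$.*

*Proof.* Put $\gamma_k=\varphi(w^k)+\varphi^*(\bar g^k)-\langle w^k,\bar g^k\rangle$. Then $\gamma_k\ge0$ and $\gamma_1=0$. The convex function $\varphi^*-\langle w^k,\cdot\rangle$ is minimal at $g^k$, and $\bar g^k$ lies between $g^k$ and $\bar g^{k-1}$. Therefore
$$\begin{aligned}\gamma_k&\le\varphi(w^k)+\varphi^*(\bar g^{k-1})-\langle w^k,\bar g^{k-1}\rangle\\&\le\gamma_{k-1}+\langle\Delta w^k,g^k-\bar g^{k-1}\rangle=\gamma_{k-1}+\tfrac32\langle\Delta w^k,\Delta\bar g^k\rangle.\end{aligned}$$
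Sum over $k$. ∎

### 5.2 Convergence above the threshold

**Theorem 5.** *Let $0<\rho\le L$. Suppose that on $\operatorname{dom}F$, the gradient $\nabla E$ is $L$-Lipschitz and $E+\frac\rho2\|\cdot\|^2$ is convex. If $\sigma>\rho\theta^2$, there is $\tau_0>0$, depending only on $\sigma,\theta,\rho,L$, and $\|A\|$, such that the iterates of (1) satisfy (D) whenever $0<\tau\le\tau_0$.*

*Proof.* Restarting the method from $u^{n-1}$, we may take $n=1$. Fix $N$. Assume $\tau\le1$ and $\tau\sigma\|A\|^2\le\frac12$. Choose an integer $m\ge1$ with
$$\beta:=(1+1/m)\,\theta\sqrt{\rho/\sigma}<1.$$
All constants in the $O$-notation depend only on $\sigma,\theta,\rho,L$, and $\|A\|$. In particular, they are independent of $\tau$, $N$, and the iterates. Put
$$Q_x:=\tau^{-1}|a|_2^2,\qquad Q_y:=\sigma|h|_2^2,\qquad Q:=\sum_{k=1}^N\delta_k^2+\tau^{-2}\delta_1^2.$$

*Step 1: preliminary bounds.* By (7),

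$$\tfrac1{2\tau}\|a^k\|^2+\sigma\|h^k\|^2\le\delta_k^2\le\tfrac1\tau\|a^k\|^2+\sigma\|h^k\|^2,\tag{21}$$

and likewise for differences. Since $v^k=\nabla E(x^{k-1})$, we have $\|\Delta v^k\|\le L\|a^{k-1}\|$ for $k\ge2$. Summing (13) shows that both $\max_{k\le N}\delta_k^2$ and $\sum_{k\le N}\|\Delta d^k\|_M^2$ are at most $\delta_1^2+2L|a|_2^2=O(\tau Q)$. Using $b=\sigma(Aa-h)$ and $p=-a/\tau+A^*b-v$, we obtain

$$\begin{aligned}|h|_2,\ |b|_2,\ |\Delta p|_2&=O(\sqrt Q),\\ |a|_2,\ |\Delta v|_2,\ |\Delta h|_2,\ |\Delta b|_2,\ |h|_\infty,\ |b|_\infty,\ \max_{k\le N}\delta_k&=O(\sqrt{\tau Q}),\\ |\Delta a|_2,\ |a|_\infty,\ \delta_1,\ \|b^1\|&=O(\tau\sqrt Q).\end{aligned}\tag{22}$$

*Step 2: the averaged second differences.* We claim that

$$\tau^{-2}|\Delta\bar a|_2^2\le\rho Q_x+O(\sqrt\tau Q).\tag{23}$$

In this step, sums run over $k=2,\ldots,N$. Apply Lemma 4 to $q^k\in\partial F(x^k)$ and to $y^k\in\partial G(z^k)$. By (8), the two inequalities add up to
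$$0\le\sum\bigl(\langle a^k,\Delta\bar p^k\rangle+\langle\Delta h^k,\Delta\bar y^k\rangle\bigr).$$
We have $\Delta\bar y^k=\bar b^k-3^{1-k}b^1$. By (22), the terms containing $b^1$ contribute $O(\tau^{3/2}Q)$. Inserting the formulas for $p$ and $h$ gives

$$\begin{aligned}\frac1\tau\sum\langle a^k,\Delta\bar a^k\rangle+\frac1\sigma\sum\langle\Delta b^k,\bar b^k\rangle\le{}&\sum\bigl(\langle Aa^k,\Delta\bar b^k\rangle+\langle A\Delta a^k,\bar b^k\rangle\bigr)\\&-\sum\langle a^k,\Delta\bar v^k\rangle+O(\tau^{3/2}Q).\end{aligned}\tag{24}$$

By (19) and the three-point identity,
$$\begin{aligned}\sum\langle a^k,\Delta\bar a^k\rangle&=\tfrac12\|\bar a^N\|^2-\tfrac12\|a^1\|^2+|\Delta\bar a|_2^2,\\ \sum\langle\Delta b^k,\bar b^k\rangle&=\tfrac12\|b^N\|^2-\tfrac12\|b^1\|^2+\tfrac12|\Delta b|_2^2-\tfrac12\sum\langle\Delta b^k,\Delta\bar b^k\rangle\ge-\tfrac12\|b^1\|^2.\end{aligned}$$
As $\|a^1\|^2/\tau\le2\delta_1^2$, the left-hand side of (24) is at least $\tau^{-1}|\Delta\bar a|_2^2-O(\tau^2Q)$.

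The first sum on the right-hand side equals
$$\langle Aa^N,\bar b^N\rangle-\langle Aa^1,b^1\rangle+\sum\langle A\Delta a^k,\Delta\bar b^k\rangle=O(\tau^{3/2}Q).$$
In the second, (20) lets us replace $\bar v$ by $v$ at the cost $O(\tau^{3/2}Q)$. Weak convexity gives
$$-\langle a^k,\Delta v^k\rangle\le\rho\|a^{k-1}\|^2+\|\Delta a^k\|\|\Delta v^k\|.$$
The right-hand side of (24) is therefore at most $\rho|a|_2^2+O(\tau^{3/2}Q)$. Dividing by $\tau$ proves (23).

*Step 3: the dual gap.* We use (10) with $j=j(k):=\max\{k-m,1\}$ for $k=1,\ldots,N$. For a sequence $g$, let $g_\circ$ denote the delayed sequence $(g^{j(k)})_{k=1}^N$. The triangle inequality gives $|g-g_\circ|_2\le m|\Delta g|_2$.

Since $a=\bar a+\frac12\Delta\bar a$ and $\Delta\bar a^1=0$, it follows that $|a-a_\circ|_2\le(m+1)|\Delta\bar a|_2$. Together with (9) and (22), this gives
$$\begin{aligned}|p-p_\circ|_2&\le(m+1)\tau^{-1}|\Delta\bar a|_2+O(\sqrt{\tau Q}),\\ |x-\tilde x_\circ|_2&\le\theta|h|_2+O(\sqrt{\tau Q}),\\ |y-y_\circ+m\sigma h|_2&=O(\sqrt{\tau Q}).\end{aligned}$$
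For the last line, sum $b^i=-\sigma h^k+\sigma(h^k-h^i)+\sigma Aa^i$ over $j(k)<i\le k$. There are fewer than $m$ terms only when $k\le m$, and these indices contribute $O(|h|_\infty)$.

Summing (10) now yields
$$\sum_{i=0}^{m-1}\bigl(\Gamma_{\max\{N-i,1\}}-\Gamma_1\bigr)\le-mQ_y+(m+1)\theta|h|_2\,\tau^{-1}|\Delta\bar a|_2+O(\sqrt\tau Q).$$
By (9), (10), and (22), we have $\Gamma_N\le\Gamma_j+O(\sqrt\tau Q)$ whenever $j\ge1$ and $0\le N-j<m$. Divide by $m$, and apply Young's inequality and (23). The result is

$$\Gamma_N-\Gamma_1\le-Q_y+\tfrac\beta2(Q_x+Q_y)+O(\sqrt\tau Q).\tag{25}$$

*Step 4: the Lagrangian.* Let
$$\mathcal L_k:=E(x^k)+F(x^k)+\langle Ax^k,y^k\rangle-G^*(y^k)=E(x^k)+\Lambda_k-\Gamma_k.$$
Use the subgradients $q^k$ of $F$ and $z^{k-1}$ of $G^*$, and the Lipschitz continuity of $\nabla E$. For $k\ge2$, they give
$$\begin{aligned}\mathcal L_k-\mathcal L_{k-1}&\le\langle r^k,a^k\rangle-\langle h^{k-1},b^k\rangle+\tfrac L2\|a^k\|^2\\&=-\tfrac1\tau\|a^k\|^2+\sigma\|h^k\|^2+\langle Aa^k,b^k-\sigma h^k\rangle+\langle\Delta h^k,b^k\rangle+\tfrac L2\|a^k\|^2.\end{aligned}$$
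Thus $\mathcal L_N-\mathcal L_1\le-Q_x+Q_y+O(\sqrt\tau Q)$. By (16) and (22), $\mathcal L_k=\Phi(\tilde x^k)-\Gamma_k+O(\sqrt\tau Q)$. Adding twice (25), we arrive at
$$\Phi(\tilde x^N)+\Gamma_N+(1-\beta)(Q_x+Q_y)\le\Phi(\tilde x^1)+\Gamma_1+C_0\sqrt\tau Q,$$
where $C_0$ depends only on the five stated parameters.

Choose $\tau_0$ so that also $C_0\sqrt{\tau_0}\le(1-\beta)/2$. By (21), $Q_x+Q_y\ge\sum_{k\le N}\delta_k^2$ and $\epsilon_k^2\le3\delta_k^2$. This proves (D) with $c=(1-\beta)/6$ and $C=\tau^{-2}$. ∎

### 5.3 Failure at and below the threshold

**Theorem 6.** *Let $F$ and $G$ be polyhedral. Let $V$ and $W$ be given by (2) at $\hat q$ and $\hat y$, and let $\hat s>0$ be a singular value of $P_WAP_V$. Choose $\hat x$ and $\hat z$ in the relative interiors of $\partial F^*(\hat q)$ and $\partial G^*(\hat y)$. Consider (P) with the translate $G(\,\cdot+\hat z-A\hat x)$ and*
$$E(x)=-\langle\hat q+A^*\hat y,x\rangle+\sigma\hat s^2\Bigl((\|x-\hat x\|-1)_+^2-\tfrac12\|x-\hat x\|^2\Bigr).$$
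*Then $E$ is semialgebraic, $\nabla E$ is $\sigma\hat s^2$-Lipschitz, and $\Phi$ is proper and coercive. For every $\tau>0$ with $\tau\sigma\|A\|^2\le1$, the method (1) has a bounded orbit for which $\{x^k\}$ does not converge and $\inf_k\|u^k-u^{k-1}\|>0$.*

*Proof.* Let $P$ be the projection onto the unit ball. The gradient of the bracket is $(I-2P)(x-\hat x)$, which is $1$-Lipschitz. The bracket is coercive, and $\hat q+A^*\hat y\in\partial R(\hat x)$. This proves the claims about $E$ and $\Phi$.

Take unit vectors $\xi\in V$ and $\zeta\in W$ with $P_WA\xi=\hat s\zeta$ and $P_VA^*\zeta=\hat s\xi$. Put $t=\tau\sigma\hat s^2\in(0,1]$, and consider the scalar recursion
$$\alpha_{k+1}=(1+t)\alpha_k-\tau\hat s\beta_k,\qquad\beta_{k+1}=\beta_k+\sigma\hat s(2\alpha_{k+1}-\alpha_k).$$
Its matrix has determinant $1$ and trace $2-t$. It is therefore conjugate to a rotation by an angle in $(0,\pi)$. Every non-zero orbit is bounded, has steps bounded away from zero, and has a non-convergent first component.

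Choose a sufficiently small non-zero orbit, and set $x^k=\hat x+\alpha_k\xi$ and $y^k=\hat y+\beta_k\zeta$. Then $\nabla E(x^k)=-\hat q-A^*\hat y-\sigma\hat s^2\alpha_k\xi$. In terms of the untranslated $G$, the two lines of (1) become
$$x^{k+1}\in\partial F^*\bigl(\hat q-\beta_kP_{V^\perp}A^*\zeta\bigr),\qquad\hat z+(2\alpha_{k+1}-\alpha_k)P_{W^\perp}A\xi\in\partial G^*(y^{k+1}).$$
By (4), these subdifferentials equal $\partial F^*(\hat q)$ and $\partial G^*(\hat y)$. Both inclusions hold because $\hat x$ and $\hat z$ are relative interior points. ∎

*Proof of Theorem 1.* By Lemma 1, stability holds with $\theta=s^{-1}$. Part (i) follows from Theorems 5 and 4, and part (ii) from Corollary 1. For part (iii), apply Theorem 6 with $\hat s=s$. The resulting problem is admissible because $\sigma s^2\le\rho\le L$. ∎

**Example 4 (Linear constraints).** Consider minimising $E$ subject to $Ax=c$ over a bounded box with non-empty interior. Here $W=Y$, and $V$ runs through the coordinate subspaces. Thus $s$ is the least non-zero singular value of a column submatrix of $A$. For small $\tau$, the linearised augmented Lagrangian method of Example 2 has vanishing steps for all admissible $E$, all feasible $c$, and all initial points if and only if $\sigma>\rho/s^2$.

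**Example 5 (Anisotropic total variation).** Let $A$ take the differences along the edges of a rectangular grid with $n\ge2$ pixels. Let $G$ be a positive multiple of $\|\cdot\|_1$, and let $F=0$. The subspaces $W$ correspond to sets of edges, so the squared singular values are Laplacian eigenvalues of subgraphs.

Among connected graphs on a given number of vertices, the path has the least positive Laplacian eigenvalue [18]. As the grid contains a spanning path, $s=2\sin(\pi/2n)$. The threshold is therefore
$$\sigma>\frac{\rho}{4\sin^2(\pi/2n)}\sim\frac{\rho n^2}{\pi^2},$$
whatever the regularisation parameter.

The order $n^2$ is necessary even without translating $G$. The grid has an induced path on $n'\ge n/2$ pixels. Let $\hat x$ be constant on this path and take distinct other values elsewhere. Theorem 6 then applies with $\hat z=A\hat x$ and $\hat s=2\sin(\pi/2n')$.

## 6 Further directions

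### 6.1 Other convex terms and step lengths

Convexity of $F$ and $G$ alone does not give a finite threshold. In $\mathbb R^2$, let $F$ be the indicator function of the convex hull of the origin and the points $(i^{-2},i^{-1})$, $i\ge1$. Let $Ax=x_1$ and $G=\delta_{\{0\}}$. The construction of Theorem 6 is local, so it applies on each edge. Along the edges accumulating at the origin, $\hat s\to0$. Hence every $\sigma$ fails for some admissible $E$ and some translate of $G$.

Our results do not cover isotropic total variation in two dimensions. We also do not know the exact threshold when $\tau\sigma\|A\|^2$ is close to one. The constant $300$ has not been optimised.

### 6.2 Alternative approaches

The nonconvex theory of [1, 19] rests on growth conditions at a solution, and it allows more general couplings and nonsmooth terms than ours. Other analyses of the PDPS assume that strong convexity compensates for the nonconvexity [20], a weak Minty condition [21], or strong concavity in the dual variable [22]. Atenas and Solodov [23] treat less regular functions by letting $\sigma_k\to\infty$.

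For the ADMM and Douglas–Rachford splitting, the standard nonconvex results require a smooth block and a range condition [24, 25, 26]. Tight parameter bounds in that setting are given in [26]. For smooth objectives with only equality constraints, Hong, Hajinezhad, and Zhao [27] combine the Lagrangian with a difference of consecutive optimality conditions, as we do in (13). There, the dual step can be bounded directly by primal steps. That bound is lost when $F$ is nonsmooth, and (10) takes its place.

Modified algorithms offer another route. The smoothed method of [5, 6] has an $O(N^{-1/2})$ residual bound for polyhedral constraints. A recent single-loop method with complexity guarantees for general nonconvex-concave problems is given in [28]. These results do not apply to the iteration (1) itself.

## References

1. T. Valkonen, First-order primal-dual methods for nonsmooth nonconvex optimisation, arXiv:1910.00115 (2019).
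2. A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011).
3. L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *J. Optim. Theory Appl.* 158 (2013).
4. B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, *Adv. Comput. Math.* 38 (2013).
5. J. Zhang and Z.-Q. Luo, A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization, *SIAM J. Optim.* 30 (2020).
6. J. Zhang and Z.-Q. Luo, A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization, *SIAM J. Optim.* 32 (2022).
7. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952).
8. O. L. Mangasarian and T.-H. Shiau, Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems, *SIAM J. Control Optim.* 25 (1987).
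9. W. Li, The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program, *Linear Algebra Appl.* 187 (1993).
10. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
11. N. Dizon and T. Valkonen, Differential estimates for fast first-order multilevel nonconvex optimisation, preprint (2024).
12. B. He and X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, *SIAM J. Imaging Sci.* 5 (2012).
13. J. Bolte, A. Daniilidis, and A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.* 17 (2007).
14. G. Li and T. K. Pong, Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods, *Found. Comput. Math.* 18 (2018).
15. H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009).
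16. G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).
17. L. Lessard, B. Recht, and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).
18. M. Fiedler, Algebraic connectivity of graphs, *Czechoslovak Math. J.* 23 (1973).
19. C. Clason, S. Mazurenko, and T. Valkonen, Acceleration and global convergence of a first-order primal-dual method for nonconvex problems, *SIAM J. Optim.* 29 (2019).
20. T. Möllenhoff, E. Strekalovskiy, M. Moeller, and D. Cremers, The primal-dual hybrid gradient method for semiconvex splittings, *SIAM J. Imaging Sci.* 8 (2015).
21. B. Evens, P. Latafat, and P. Patrinos, Convergence of the Chambolle–Pock algorithm in the absence of monotonicity, arXiv:2312.06540 (2023).
22. On the Chambolle–Pock method for weakly convex-strongly concave problems, arXiv:2612.33527 (2026).
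23. F. Atenas and M. Solodov, Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity, arXiv:2611.35197 (2026).
24. G. Li and T. K. Pong, Global convergence of splitting methods for nonconvex composite optimization, *SIAM J. Optim.* 25 (2015).
25. Y. Wang, W. Yin, and J. Zeng, Global convergence of ADMM in nonconvex nonsmooth optimization, *J. Sci. Comput.* 78 (2019).
26. A. Themelis and P. Patrinos, Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results, *SIAM J. Optim.* 30 (2020).
27. M. Hong, D. Hajinezhad, and M.-M. Zhao, Prox-PDA: the proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks, *Proc. ICML* (2017).
28. M. Zhang, Z. Xu, and A. M.-C. So, A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization, arXiv:2609.17973 (2026).
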